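# A Golden-Ratio Threshold for Unique Stationarity of Poisson GARMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woodard, Matteson and Henderson proved that Generalized Autoregressive Moving Average (GARMA) models have a unique stationary distribution under a global Lipschitz condition, and suggested that a local one should suffice. We show how far this can be carried in two settings.

First, consider the Poisson moving-average model of order one with coefficient $|\theta|<1$. We allow any link whose inverse is locally Lipschitz and satisfies a coarse form of convexity; this includes all concave links. If $\theta<(\sqrt5-1)/2$, the stationary distribution is unique for every such link. If $\theta>(\sqrt5-1)/2$, some smooth, non-concave link in the class, depending on $\theta$, gives at least two.

Second, for the identity link we construct an integer-valued model that satisfies every hypothesis of the suggested theorem and has two stationary distributions. Under a conditional moment bound of order $q$, the critical growth of the Lipschitz constant on $[-y,y]$ in this setting is $\exp(y^{q+o(1)})$.

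**Keywords:** count time series; observation-driven model; link function; coupling; phase transition.

## 1 Introduction

Long-run averages of a time series are determined by its model only if that model has a single stationary regime. For observation-driven models of counts this is delicate. From a given initial value the conditional mean can reach only countably many points, so the usual irreducibility arguments do not apply.

Woodard, Matteson and Henderson (2011), hereafter WMH, treated this problem for the GARMA models of Benjamin et al. (2003). Their Theorem 15 gives uniqueness when the law of the transformed observation is a globally Lipschitz function of the linear predictor, in total variation. For Poisson data their Proposition 16 requires a concave link with Lipschitz inverse. They suggest that local Lipschitz continuity should be enough, because a drift condition keeps the chain in a bounded set most of the time.

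The closest subsequent result is that of Douc, Doukhan and Moulines (2013). They address this question by allowing an unbounded Lipschitz constant whose expectation is controlled along a coupled chain. This covers the log-linear Poisson autoregression when, in our notation, $|\rho|,|\theta|,|\rho+\theta|<1$. Other results assume contraction of the conditional mean (Neumann, 2011; Davis and Liu, 2016) or a uniform modulus of continuity in total variation (Doukhan and Neumann, 2019; Doukhan et al., 2020). See also Armillotta et al. (2022). All of these give sufficient conditions.

Examples of non-uniqueness are known for chains with infinite memory (Bramson and Kalikow, 1993) and for iterated contractions with continuous place-dependent probabilities (Stenflo, 2001). They rely on transition probabilities that are very irregular on a compact set.

We show that uniqueness can fail for an invertible Poisson moving average with a smooth link and a geometric drift condition. Within a class of links that contains the concave ones, this is possible when the moving-average coefficient exceeds
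$$\theta_*=(\sqrt5-1)/2=0.618\ldots,$$
and impossible when it is smaller (Corollary 6). The uniqueness half also removes the Lipschitz hypothesis from Proposition 16 of WMH whenever $\rho+\theta+\theta^2<1$, however fast the inverse link grows.

From Bramson and Kalikow we borrow the idea of a hierarchy of time scales, each inheriting its phase from the next. In their construction the transition probabilities can be arbitrary functions of the past. Here the observations are Poisson, and the only freedom is one increasing function of one variable.

The link that we construct is not concave. We therefore give a second, simpler example with the identity link, which disproves the suggestion of WMH exactly as stated (Theorem 3). We do not settle the Poisson model at $\theta=\theta_*$, or for exactly concave links when $\theta>\theta_*$.

Section 2 collects the tools for existence and uniqueness. Section 3 treats the identity link, and Section 4 the Poisson model. The estimates needed for the Poisson construction are proven in the Appendix.

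## 2 Stationary Distributions of GARMA Models

Let $g$ be an increasing bijective link and $h=g^{-1}$. Write $X_t=g(\mu_t)$ for the linear predictor and $G_t=g(Y_t^*)$, where $Y_t^*$ is the observation mapped into the domain of $g$. The model is
$$Y_t\mid Y_{0:t-1}\sim\psi_{X_t},\qquad X_{t+1}=\gamma+\rho(G_t-\gamma)+\theta(G_t-X_t),\tag{1}$$
where $\psi_x$ is a distribution on the integers with mean $h(x)$. Throughout, $|\rho|<1$, $|\theta|<1$ and $b=\rho+\theta$. A stationary distribution is an invariant probability measure of the Markov chain $\{X_t\}$, and $P_x$ is the law of the chain started at $x$.

### 2.1 Existence

In all our models $x\mapsto\psi_x$ is continuous in total variation, so the chain is weak Feller. Suppose that $E_x|X_t|$ is bounded uniformly in $t$ and over bounded sets of $x$. Take a bounded sequence of initial states, and average the law of $X_t$ over time intervals whose lengths tend to infinity. These averages are tight, and each weak limit point is stationary by the Krylov–Bogolyubov argument (Meyn and Tweedie, 1993, Chap. 12). We call such a limit point a *limit of averages*.

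### 2.2 Uniqueness

Say that $x$ and $x'$ *couple* if the chains started from them can be constructed so that, with positive probability, their observations agree at all times. On that event the second chain equals
$$X_t'=X_t+(-\theta)^t(x'-x).$$

If there are two stationary distributions, then there are two ergodic ones, $\pi\ne\pi'$. For $\pi$-almost every $x$ and $\pi'$-almost every $x'$, the empirical distributions converge almost surely to $\pi$ and $\pi'$ respectively. Such $x$ and $x'$ cannot couple.

The following is a version of the coupling used by WMH and by Douc et al. (2013).

**Lemma 1.** *Under $P_x$, put $\Delta_t=\|\psi_{X_t}-\psi_{X'_t}\|_{TV}$. Then $x$ and $x'$ couple if either*

(a) *all the $\psi_y$ have the same support and $\sum_t\Delta_t<\infty$ almost surely, or*

(b) $P_x(\sum_t\Delta_t\le1/4)\ge1/2$.

*Proof.* Couple maximally at each step. The probability of permanent agreement is $E_x\prod_t(1-\zeta_t)$, where
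$$\zeta_t=\big(1-\psi_{X'_t}(Y_t)/\psi_{X_t}(Y_t)\big)^+,\qquad E_x(\zeta_t\mid Y_{0:t-1})=\Delta_t .$$
Under (a), each $\zeta_t<1$, and $\sum\zeta_t<\infty$ almost surely by the conditional Borel–Cantelli lemma. So the product is positive.

Under (b), let $t^*$ be the first $t$ with $\Delta_0+\dots+\Delta_t>1/4$. Then $E_x\sum_{t<t^*}\zeta_t\le1/4$, so the expected product is at least $P_x(t^*=\infty)-1/4\ge1/4$. □

## 3 An Integer-Valued Model with Identity Link

In this section $g$ is the identity and $Y_t^*=Y_t$. Fix $q>2$ and assume that
$$\psi_x(0)>0,\qquad E_x|Y_0-x|^q\le d_1|x|^r+d_2\qquad(x\in\mathbb R),\tag{2}$$
where $0\le r<q-1$. Assume also that $x\mapsto\psi_x$ has a finite total variation Lipschitz constant $L(y)$ on each interval $[-y,y]$. These assumptions imply all hypotheses of Theorem 15 of WMH, with $q=2+\delta$, except that the Lipschitz condition is local.

**Lemma 2.** *Under (2), $E_x|X_t|^q$ is bounded uniformly in $t$ and over bounded sets of $x$.*

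*Proof.* We have $X_{t+1}=\gamma(1-\rho)+\rho X_t+b(Y_t-X_t)$. Hence
$$\|X_{t+1}\|_q\le 2|\gamma|+|\rho|\,\|X_t\|_q+|b|\big(d_1\|X_t\|_q^r+d_2\big)^{1/q},$$
and the last term is sublinear in $\|X_t\|_q$. □

**Theorem 3.** *Consider the identity-link model under the assumptions above.*

(a) *If $\log^+L(y)=O(y^p)$ for some $0<p<q$, there is a unique stationary distribution.*

(b) *For $\gamma=\rho=0$ and $\theta=-1/10$, there is a family $\psi$ with $d_1=0$ and $\log^+L(y)=O(y^q\log^2y)$ for which there are at least two.*

*Proof.* (a) Existence follows from Lemma 2. Under a run of zero observations the chain converges to $z=\gamma(1-\rho)/(1+\theta)$. So $z$ is in the support of every stationary distribution.

Choose $a\in(1/q,1/p)$. By Lemma 2 and Markov's inequality there is a $K$ such that, for $|x-z|\le1$, the event
$$|X_t|\le K(t+1)^a\quad\text{for all }t$$
has $P_x$-probability at least $1/2$. On this event, for $|x-x'|\le1$,
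$$\sum_t\Delta_t\le|x-x'|\sum_t|\theta|^tL\big(K(t+1)^a+1\big).$$
The series converges because $ap<1$. By Lemma 1(b), any two points close enough to $z$ couple, which gives uniqueness.

(b) Here $X_{t+1}=(X_t-Y_t)/10$. Let $\mathcal C$ be the set of sums $\sum_{i\le i_0}c_i10^i$ with $i_0\in\mathbb Z$ and digits $c_i\in\{0,\pm1,\pm3\}$. Let $\mathcal C_0$ be the closed subset in which no digit is $\pm3$. Comparing the first digits that differ shows that
$$\text{if }x\in\mathcal C\text{ has }c_{-k}=\pm3,\text{ then }\operatorname{dist}(x,\mathcal C_0)\ge10^{-k}/2.\tag{3}$$

For $x=m+f$ with $m\in\mathbb Z$ and $|f|\le1/3$, put
$$N(m)=\big\lceil80\cdot10^{2q}(2+|m|)^q\log^2(2+|m|)\big\rceil,\qquad \phi(x)=\min\{1,10^{N(m)}\operatorname{dist}(f,\mathcal C_0)\}.$$
Let $\psi_x$ be the law of $m-D$, where the law of $D$ is the sum of the following masses:

- $a_j=10^{-qj}j^{-2}$ at each of $\pm10^j$, for $j\ge1$;
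- $(1+|m|)^{-q}/100$ at $m$;
- $\phi(x)/10$ at each of $\pm3$;
- the remaining mass, which exceeds $3/4$, divided between $\pm1$ so that $ED=-f$.

For other $x$, interpolate $\psi_x$ linearly. Then $\psi_x$ has mean $x$, (2) holds with $d_1=0$, and $L$ has the stated growth.

The next state is $(D+f)/10$. So both $\mathcal C$ and $\mathcal C_0$ are invariant, and a limit of averages started at $0$ is supported on $\mathcal C_0$.

Now start at $3/10$, and call $t$ a *renewal* if $X_t$ has $c_{-1}=\pm3$. If the last renewal was $k$ steps ago, then $c_{-k-1}=\pm3$. Let $j$ be minimal with $N(10^{j-1})\ge k+3$. With probability at least $a_j$ we have $D=10^j$. The next state then has $\phi=1$ by (3), and a renewal follows with probability at least $1/5$. By minimality of $j$, $a_j/5\ge8/k$ for large $k$.

A renewal is therefore followed by $k$ steps without renewal with probability $O(k^{-4})$. Summing over the time of the last renewal, the probability that there has been none in the $k$ most recent steps is $O(k^{-3})$, uniformly in $t$. By (3), for a fixed large $k$ the closed set $\{x:\operatorname{dist}(x,\mathcal C_0)\ge10^{-k}/2\}$ has probability at least $1/2$ at all times. A limit of averages gives a second stationary distribution. □

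This example uses an observation law with polynomial tails, designed to read the digits of its own mean. Neither feature is available for Poisson data.

## 4 Poisson GARMA Models

From now on $\psi_x$ is Poisson with mean $h(x)$, the link maps $(0,\infty)$ onto $\mathbb R$, and $Y^*=\max\{Y,c\}$ with $c\in(0,1)$.

**Definition.** The link $g$ is *coarsely concave* if, for all sufficiently large $y$, its inverse $h$ is Lipschitz on $(-\infty,y]$ with constant $2[h(y+1)-h(y)]$.

Every concave link has this property, even without the factor 2. For a coarsely concave link, $x\mapsto\psi_x$ is locally Lipschitz, because $\|\psi_x-\psi_{x'}\|_{TV}\le|h(x)-h(x')|$.

**Theorem 4.** *Suppose that $g$ is coarsely concave, $|\rho|,|\theta|<1$ and*
$$\rho+\theta+\theta^2<1.$$
*Then the Poisson GARMA model has a unique stationary distribution.*

**Theorem 5.** *Let $\rho=0$, $\theta_*<\theta<1$, $\gamma\in\mathbb R$ and $c\in(0,1)$. There is a coarsely concave link $g$, infinitely differentiable with $g'>0$, for which the Poisson GARMA model has at least two stationary distributions.*

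**Corollary 6.** *Let $\rho=0$, $|\theta|<1$ and $\theta\ne\theta_*$. The Poisson model has a unique stationary distribution for every coarsely concave link if and only if $\theta<\theta_*$.*

In a two-sided stationary solution, $X_t$ is a convergent series in the past values of $G$. The two distributions in Theorem 5 therefore give different laws for the observed counts.

Replacing $g$ by $g-\gamma$ preserves coarse concavity, so in the proofs we take $\gamma=0$. Then $X_{t+1}=bG_t-\theta X_t$. Both proofs use the following result, proven in Appendix A.1.

**Proposition 7.** *Let $g$ be coarsely concave. For each $\epsilon>0$,*
$$h((1+\epsilon)y)\ge(1+\epsilon/3)h(y)\quad\text{for all large }y.\tag{4}$$
*Moreover $E_x|X_1|\le\omega|x|+C$ for all $x$, for some $\omega<1$ and $C<\infty$.*

In particular, limits of averages exist. Suppose that Gaussian noise of any positive variance is added to the recursion, as in the perturbation approach of WMH. The drift condition persists, the chain is $\varphi$-irreducible and aperiodic, and compact sets are small. So every such perturbation of the model in Theorem 5 is geometrically ergodic, although the model itself has two stationary distributions.

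### 4.1 Proof of Theorem 4

There is a $\beta>0$ such that
$$b^++\max\{\theta\beta,-\theta\}<1,\qquad b^-+\max\{\theta,-\theta\beta\}<\beta .$$
For $\theta\le0$ any large $\beta$ works, since $b^+-\theta=\max\{\rho,-\theta\}$. For $\theta>0$ we need $b^++\theta b^-+\theta^2<1$. The left side equals $\rho+\theta+\theta^2$ if $b\ge0$, and $-\theta\rho$ otherwise.

Put $B_y=[-\beta y,y]$. Since $G_0\ge g(c)$, there are $\epsilon>0$ and $\eta\in(0,1)$ such that, for large $y$,
$$X_0\in B_y\ \text{ and }\ G_0\le(1+\epsilon)y\quad\Longrightarrow\quad X_1\in B_{\eta y}.$$
By (4) and Chebyshev's inequality, $P_x(G_0>(1+\epsilon)y)\le C/h(y)$ for $x\le y$. So every stationary distribution $\pi$ satisfies $\pi(B_{\eta y}^c)\le\pi(B_y^c)+C/h(y)$. Iterating, and using (4) again,
$$\pi(B_{\eta y}^c)\le C\sum_{k\ge0}\frac1{h(\eta^{-k}y)}\le\frac{C'}{h(y)}.$$

Take $y=g(t^2)$. By the Borel–Cantelli lemma, for $\pi$-almost every $x$ we have $X_t\le g(t^2)-2$ eventually, $P_x$-almost surely. For any $x'$, coarse concavity then gives $\Delta_t\le2t^2|\theta|^t|x-x'|$ eventually. By Lemma 1(a), $x$ couples with every $x'$, which proves uniqueness. □

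### 4.2 Construction of the Link for Theorem 5

The recursion is now
$$X_{t+1}=\theta(G_t-X_t).$$
Where $\sqrt h$ is very steep, $G_t$ is very close to $X_t$, and the chain returns almost exactly to $0$. On an interval where $\sqrt h$ is nearly constant, which we call a *flat*, $G_t$ falls near one of the two endpoints.

We place flats so that a displacement of size $\delta_j$ from the orbit of $0$ survives for a long time, where $\delta_1\gg\delta_2\gg\cdots$. Two special flats convert a displacement of size $\delta_{j+1}$ into one of size $\delta_j$. One stationary distribution will carry displacements at all scales, and the other will seldom carry them.

The inequality $\theta>\theta_*$ allows the chain to reach points well above $x_j$ using only the part of the link below $x_j$. We can thus bound the waiting time for a visit to such a point before defining the link there.

**Notation.** Since $\theta/(1-\theta^2)>1$, there is a smallest odd $n$ with
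$$\lambda:=\theta+\theta^3+\dots+\theta^n>1.$$
Put
$$\kappa=\frac{\theta(1-\theta)}2,\qquad\bar\theta=\frac{1+\theta}2,\qquad a=\frac{(1-\theta)^2\theta^{n+1}}{100},$$
and fix an integer $N$ with $\theta^N\le(1-\theta)/8$.

A *word* $w=(w_1,\dots,w_k)$ is a finite sequence of real *letters*. Let $f_w(x)$ be the result of applying $x\mapsto\theta(w_i-x)$ for $i=1,\dots,k$, so that $f_w(x)=f_w(0)+(-\theta)^kx$. For a finite set $\Gamma$, let $\mathcal O(\Gamma,T)$ be the finite set of points $f_w(0)$, where $w$ has letters in $\Gamma$ and length between $0$ and $T$.

Given $x_j>0$, let $W_j=(x_j,0,x_j,\dots,0,x_j)$ have length $n$, and put $v_j=f_{W_j}(0)=\lambda x_j$. The definition of $n$ gives the following.

**(W)** If $w$ has letters in $[0,x_j]$ and length less than $n$, then $f_w(0)\le x_j$. Among words of length $n$ with letters in $[0,x_j]$, only $W_j$ has $f_w(0)=v_j$.

**Initial piece.** Choose $x_1$ with $(\lambda-1)x_1\ge10$ and $\theta(x_1+1)\le x_1$. On $(-\infty,x_1]$ let $R=\sqrt h$ be smooth with bounded positive derivative, with $R(-\infty)=0$, $h(0)=c$, and $R'=1$ near $x_1$. Thus $G_t\ge0$, with equality exactly when $Y_t=0$. By the central limit theorem, we may take $h(x_1)$ to be an integer so large that, for $Y$ Poisson with mean $\mu\ge h(x_1)$,
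$$P(\sqrt Y>\sqrt\mu+0.01)\ge1/3,\qquad P(\sqrt Y<\sqrt\mu-0.01)\ge1/3.\tag{5}$$
Set $M_0=\sup R'$, $s_0=1/200$, $H_0=T_0=1$, $Z_1=\emptyset$ and $\eta_j=2^{-j}/100$.

**Stage $j\ge1$.** At the start of this stage, $h$ is defined on $(-\infty,x_j]$ and $h(x_j)$ is an integer. Finitely many disjoint closed intervals have been designated as flats. They lie in a compact set $Z_j$ that contains neither $x_j$ nor $v_j$. Those to the right of $x_j$ are called *old*. Let $\Gamma_j$ consist of the values $g(k^*)$ for integers $0\le k\le h(x_j)$, together with the current endpoints of the old flats.

*Step 1: a second site.* For even $k_j$, let $U_j$ be the word consisting of $x_j$, then $k_j$ zeros, then $W_j$. It has even length, and
$$u_j:=f_{U_j}(0)=v_j-\theta^{n+k_j+1}x_j .$$
Choose $k_j$ so large that
$$u_j>x_j+5,\qquad[u_j,v_j]\cap Z_j=\emptyset,\qquad u_j\notin\mathcal O(\Gamma_j,N).\tag{6}$$

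*Step 2: time scales.* Let $p_j\in(0,1/4]$ be a lower bound for $P_x(G_0=0)$ and $P_x(G_0=x_j)$ over $|x|\le x_j$. This uses only the part of $h$ already defined. Put $\ell_j=2k_j+3n+10$, and choose an even $H_j\ge2H_{j-1}$ with
$$(1-p_j^{\ell_j})^{\lfloor H_j/(2\ell_j)\rfloor}\le\eta_j.\tag{7}$$
The length $\delta_j$ is chosen in Step 3. The other lengths are fixed multiples of it:
$$\tau_j=\frac\kappa4\Big(\frac\theta2\Big)^{H_j}\delta_j,\qquad\alpha_j=\frac{\tau_j}4,\qquad\sigma_j=a\alpha_j,\qquad\epsilon_j=a\sigma_j .$$
Choose an integer $m_j$ with $\theta^{m_j}\le\theta\alpha_j/(2\delta_j)$. Then choose an even $T_j\ge\max\{H_j,2T_{j-1}\}$ with
$$(1-p_j^{\ell_j+m_j})^{\lfloor T_j/(2\ell_j+2m_j)\rfloor}\le\eta_j/H_1.\tag{8}$$

*Step 3: the orbit.* Put $\Lambda_j=\mathcal O(\Gamma_j,T_j)$. It contains $0$, $u_j$ and $v_j$. Choose $\delta_j>0$ so that distinct points of $\Lambda_j\cup\Gamma_j$ are at least $10\delta_j$ apart and $2\delta_j|\Lambda_j|\le s_{j-1}$. Put
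$$Z_{j+1}=Z_j\cup\big(\Lambda_j+[-\delta_j,\delta_j]\big).$$

*Step 4: new flats.* The flats of stage $j$ are of two kinds.

- The *$j$-gates* are those intervals $z+[\tau_j,\delta_j]$ and $z-[\tau_j,\delta_j]$, with $z\in\Lambda_j$, that lie in $(x_j,\infty)$ and meet no old flat.
- The *$j$-shelf* is $[u_j,u_j+\alpha_j]$.

If $j\ge2$, also trim the $(j-1)$-shelf to $[u_{j-1}+\sigma_j,\,u_{j-1}+\alpha_{j-1}]$. Let $F_j$ be the total number of flats so far.

*Step 5: extending the link.* The bound on $s_j$ in Step 6 ensures that every $Z_i$ has measure less than $0.01$. So we can choose $x_{j+1}\in[x_j+1,x_j+2]$ with $x_{j+1},\lambda x_{j+1}\notin Z_{j+1}$.

Take a smooth $\chi_j:[x_j,x_{j+1}]\to[-1,1]$ that equals $-1$ on the flats and $0$ near both endpoints. Off the flats, let it equal $1$ except on a set of measure at most $\epsilon_j/8$. Extend $R$ by $R'=M_j^{\chi_j}$, where
$$M_j\ge\max\Big\{M_{j-1},\ \frac{4(F_j+1)H_1T_j}{\eta_j\epsilon_j}\Big\}\tag{9}$$
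is chosen, by continuity, to make $h(x_{j+1})$ an integer.

*Step 6: the long gate.* Let $\Gamma_j'$ consist of the values $g(k^*)$ for $0\le k\le h(x_{j+1})$, together with the current endpoints of all flats. Put $\Lambda_j'=\mathcal O(\Gamma_j',T_j)$. Choose $0<s_j\le\epsilon_j/8$ so that distinct points of $\Lambda_j'$ are at least $10s_j$ apart. Lengthen the $j$-gate immediately to the left of $v_j$ to
$$\big[v_j-\delta_j,\ v_j-\theta^{n+1}(\alpha_j-s_j)\big],$$
and call it the *long gate*. This completes stage $j$.

Flats are created or altered only where $h$ is not yet defined. The construction therefore produces a smooth bijection $h:\mathbb R\to(0,\infty)$ with $h'>0$.

If $y\in[x_j,x_{j+1}]$, then $h'\le2R(y)M_j$ on $(-\infty,y]$. Also $R'\ge M_j$ on at least half of $[y,y+1]$, so $h(y+1)-h(y)\ge R(y)M_j$. Hence $g$ is coarsely concave.

### 4.3 Proof of Theorem 5

From now on all flats are taken in their final form. The *$j$-blocks* are the half-line $(-\infty,x_j]$ and the flats of stages at most $j$ that lie to the right of $x_j$. Distinct $j$-blocks are more than $2\epsilon_j$ apart.

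Step $t$ of the chain *uses* a set if the closed segment between $X_t$ and $G_t$ meets it. The step is *$j$-good* if the part of this segment outside the $j$-blocks has measure at most $\epsilon_j$, and $G_t$ lies in no flat that is a $j$-block. Define
$$K_j=\{x:\kappa\delta_j\le|x|\le\bar\theta\delta_j\},\qquad A_j=\Lambda_j+\{e:2\tau_j\le|e|\le\bar\theta\delta_j\},\qquad C_j=[-\epsilon_{j+1},\epsilon_{j+1}].$$

We need four propositions. The first says that steps are nearly always good.

**Proposition 8.** *From any state, the next step fails to be $j$-good with probability at most $\eta_j/(H_1T_j)$.*

The second says that a displacement survives.

**Proposition 9.** *If $X_0\in K_j$, $t\le H_j$, and steps $0,\dots,t-1$ are $j$-good, then $X_t\in A_j$.*

The third gives the influence of scale $j+1$ on scale $j$.

**Proposition 10.** *The following hold from every initial state.*

(a) *With probability at least $p_j^{\ell_j}$, the chain visits $K_j$ or the complement of $A_{j+1}$ within $\ell_j$ steps.*

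(b) *With probability at least $p_j^{\ell_j+m_j}$, the chain visits $C_j$ or uses a $(j+1)$-gate within $\ell_j+m_j$ steps.*

The last says that scale $j$ stays inactive as long as scale $j+1$ does.

**Proposition 11.** *Let $X_0\in C_j$ and $t\le T_j$. Suppose that steps $0,\dots,t-1$ are $j$-good and $(j+1)$-good, and use no $(j+1)$-gate. Then they use no $j$-gate, and $\operatorname{dist}(X_t,\Lambda_j)\le\alpha_j$.*

These are proven in Appendices A.2–A.5. They yield two stationary distributions as follows.

**The first distribution.** Start at $X_0=0$ and fix $t$. All time intervals below are intersected with $[0,\infty)$. Let $Q_j$ be the event that no step in $[t-T_j/2,t)$ uses a $j$-gate and that $\operatorname{dist}(X_t,\Lambda_j)\le\alpha_j$.

On $Q_{j+1}$, no step in $[t-T_j,t)$ uses a $(j+1)$-gate. By Proposition 8, all these steps are $j$-good and $(j+1)$-good, except with probability $2\eta_j/H_1$. If $t\le T_j$, Proposition 11 applies from time $0$. If $t>T_j$, then by Proposition 10(b) and (8), outside a further event of probability $\eta_j/H_1$, it applies from a visit to $C_j$ during $[t-T_j,t-T_j/2]$. Hence
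$$P_0(Q_{j+1}\setminus Q_j)\le3\eta_j/H_1 .$$
Also $P_0(Q_J)\to1$ as $J\to\infty$. Indeed, $Q_J$ holds if $T_J\ge t$ and all $X_i,G_i$ with $i\le t$ are at most $x_J$. Therefore $P_0(Q_1^c)\le0.03/H_1$ for every $t$.

The set $\{x:\operatorname{dist}(x,\Lambda_1)>\alpha_1\}$ is open and contains $K_1$. So a limit of averages $\pi_0$ satisfies
$$\pi_0(K_1)\le0.03/H_1 .$$

**The second distribution.** Start at a point of $K_{J+1}$, and fix $t\in[H_J,H_{J+1}]$. For $j\le J$, let $S_j$ be the event that the chain visits $K_j$ during $[t-H_j,t-H_j/2]$. Let $S_{J+1}$ be the sure event.

On $S_{j+1}$ the chain visits $K_{j+1}$ during $[t-H_{j+1},t-H_j]$. If all steps in $[t-H_{j+1},t)$ are $(j+1)$-good, Proposition 9 then keeps it in $A_{j+1}$ throughout $[t-H_j,t]$. Propositions 8 and 10(a), with (7), give
$$P(S_{j+1}\setminus S_j)\le2\eta_j .$$
Thus $P(S_1)\ge0.98$, and so
$$\sum_{i=H_1/2}^{H_1}P(X_{t-i}\in K_1)\ge0.98 .$$
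The sum has at most $H_1$ terms. Average over $t\in[H_J,H_{J+1}]$ and let $J\to\infty$. Since $K_1$ is closed, a limit of averages $\pi_1$ satisfies
$$\pi_1(K_1)\ge0.98/H_1 .$$
Hence $\pi_0\ne\pi_1$. □

## A Appendix: Proofs

In Sections A.3–A.5 we drop the subscript $j$ from $\delta,\tau,\alpha,\sigma,\epsilon,s,u,v$. We write $\delta',\sigma',\epsilon'$ for $\delta_{j+1},\sigma_{j+1},\epsilon_{j+1}$. Recall that $\delta'\le s\le\epsilon/8$.

### A.1 Proof of Proposition 7

For large $y$ and all $z\ge y$, coarse concavity gives
$$h(z+1)-h(z)\ge\frac{h(y)-h(0)}{2y}.$$
Summing $\lfloor\epsilon y\rfloor$ such increments proves (4).

Likewise $h(z+1)-h(z)\ge[h(1)-h(0)]/2$ for large $z$. So $h$ grows at least linearly, and $|G_0|\le C(1+Y_0)$. In particular $E_x|G_0|$ is bounded on each half-line $x\le x_0$, and there $E_x|X_1|\le|\theta||x|+C$.

For large $x$, (4) and the Chernoff bound give
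$$P_x\big(G_0\notin[x/(1+\epsilon),(1+\epsilon)x]\big)\le2e^{-c_\epsilon h(x)}$$
for some $c_\epsilon>0$. Also $E_x(G_0-x)^2\le Ch(x)^2$. By the Cauchy–Schwarz inequality, $E_x|G_0-x|=o(x)$ as $x\to\infty$. Since $X_1=\rho x+b(G_0-x)$, the drift condition follows. □

### A.2 Proof of Proposition 8

Outside the $j$-blocks we have $R'\ge M_j$, except on the flats of later stages and on the exceptional sets of Step 5. These have total measure at most
$$\sum_{i\ge j}(s_i+\epsilon_i/8)\le\epsilon_j/2 .$$
For a Poisson variable, $E(\sqrt Y-\sqrt\mu)^2\le E(Y-\mu)^2/\mu=1$. Hence $E_x|R(G_0)-R(x)|\le2$. By Markov's inequality, the first requirement for a good step fails with probability at most $4/(M_j\epsilon_j)$.

Let $F$ be a flat that is a $j$-block. Then $R(F)=[y,y+e]$, with $e\le1/M_j$ and $y\ge M_j\epsilon_j$. The interval $h(F)$ contains at most $2ye+2$ integers. Under any Poisson law, each such integer $k$ has probability at most $k^{-1/2}\le1/y$. So $P_x(G_0\in F)\le4/(M_j\epsilon_j)$. Summing over $F$ and using (9) completes the proof. □

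We record the consequences needed below. A $j$-good step uses at most one $j$-block.

- **(G1)** If it uses none, then $|X_{t+1}|\le\epsilon_j$.
- **(G2)** If it uses the half-line, then $X_t,G_t\le x_j+\epsilon_j$, and $\min\{G_t,x_j\}\in\Gamma_j$.
- **(G3)** If it uses a flat $F$, then $X_t$ is within $\epsilon_j$ of $F$, and $G_t$ is outside $F$ and within $\epsilon_j$ of an endpoint. Also $|X_{t+1}|\le\theta(|F|+\epsilon_j)$. If $F$ is old, then $G_t$ is within $2\sigma_j$ of $\Gamma_j$; this allows for the trimming in Step 4.

Combining Proposition 8 with (5) gives one more.

- **(G4)** If $X_t$ lies in a flat that is a $j$-block, then for either endpoint, with probability at least $1/4$, $G_t$ lies beyond that endpoint and within $\epsilon_j$ of it. Choosing the farther endpoint shows that from a $j$-gate the chain enters $K_j$ with probability at least $1/4$.

### A.3 Proof of Proposition 9

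Let $z+e\in A_j$, with $z\in\Lambda_j$. The open interval between $z$ and $z+2\delta\operatorname{sgn}(e)$ contains no point of $\Gamma_j$. So it lies in the half-line, or in an old flat as it stood before trimming, or it is disjoint from all of these and contains a gate. Since $|e|\ge2\tau>\sigma$, trimming does not affect the point $z+e$. We conclude that
$$\text{every point of }A_j\text{ lies in a }j\text{-block other than the }j\text{-shelf.}\tag{10}$$

We show by induction on $t\le H_j$ that $X_t=z+e$, with
$$z\in\mathcal O(\Gamma_j,t),\qquad\kappa\delta(\theta/2)^t\le|e|\le\bar\theta\delta .$$
The lower bound is at least $4\tau$, so this implies $X_t\in A_j$. Write $X_{t+1}=\tilde z+\tilde e$. By (10) there are three cases.

1. Step $t$ uses the half-line or an old flat. Then $G_t$ is within $2\sigma$ of some $\xi\in\Gamma_j$. Take $\tilde z=\theta(\xi-z)$.
2. It uses a $j$-gate, and $G_t$ is near the endpoint closer to $z$. Then $|G_t-z|\le2\tau$. Take $\tilde z=0$.
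3. It uses a $j$-gate, and $G_t$ is near the other endpoint. Take $\tilde z=0$.

In the first two cases $|\tilde e+\theta e|\le2\theta\tau$. So $\theta|e|/2\le|\tilde e|\le\theta\delta+2\tau\le\bar\theta\delta$. In the third case,
$$\kappa\delta=\theta(1-\bar\theta)\delta\le|\tilde e|\le\theta(\delta+\epsilon)\le\bar\theta\delta .$$
This completes the induction. □

### A.4 Proof of Proposition 10

We prescribe a sequence of steps, each of conditional probability at least $p_j$. Starting from any point of $[0,x_j]$, all states before the last along $W_j$ or $U_j$ lie in $[-x_j,x_j]$. So these words can be prescribed.

First we bring the chain into $[-x_j,x_j]$ in at most two steps. From a state below $-x_j$, a zero makes the state positive. From a state above $x_j$, any $j$-good step suffices, by (G1)–(G3) and the choice of $x_1$.

Next, $k_j+2$ or $k_j+3$ zeros bring it into $[0,\theta^{k_j+2}x_j]$. Then $W_j$ brings it into
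$$O=[v-\theta(v-u),\,v].$$
This takes at most $k_j+n+5$ steps in all. The interval $O$ lies to the right of $x_{j+1}$. By (6) and Step 3, it is at distance greater than $\epsilon$ from the $j$-shelf and from every flat of an earlier stage.

(a) If the current state is outside $A_{j+1}$, we are done. Otherwise, by (10) at stage $j+1$, it lies in a $j$-gate or a $(j+1)$-gate. In the first case, (G4) takes it into $K_j$.

In the second case, (G4) takes it into $K_{j+1}$. After one zero if necessary, the state lies in $[\theta\kappa\delta',\delta']$. The word $U_j$ has even length, so it takes the state to $u+e$, where
$$\sigma'\le\theta^{\ell_j}\kappa\delta'\le e\le\delta'\le s .$$
The first inequality uses $H_{j+1}\ge\ell_j$. This point lies in the $j$-shelf.

By (G4) for the right endpoint of the shelf, the next state can be prescribed to lie in $[\theta(\alpha-s),\theta(\alpha+\epsilon)]$. The word $W_j$ has odd length, so it takes this state into the long gate. Finally (G4) takes the state into $K_j$. At most $\ell_j$ steps have been used.

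(b) From $O$, take a $j$-good step. The new state has modulus at most $\delta$. Then $m_j$ or $m_j+1$ zeros bring it into $[0,\theta\alpha/2]$, and $W_j$ brings it into $[v-\theta^{n+1}\alpha/2,\,v]$.

This interval is at distance greater than $\epsilon'$ from all $(j+1)$-blocks other than the $(j+1)$-gates. For the $(j+1)$-shelf, this holds because the shelf is disjoint from $Z_{j+1}\supset[v-\delta,v+\delta]$. A $(j+1)$-good step therefore either uses a $(j+1)$-gate or, by (G1), enters $C_j$. At most $\ell_j+m_j$ steps have been used. □

### A.5 Proof of Proposition 11

Consider the states $X_i$, with $i\le t$, such that no step before time $i$ uses a $j$-gate. We describe these states at two resolutions.

**Coarse description.** Write $X_i=z_i+e_i$, with $z_0=0$. If step $i$ uses $(-\infty,x_j]$ or a flat that is old at stage $j$, let $\xi_i$ be the point of $\Gamma_j$ nearest to $G_i$, and put $z_{i+1}=\theta(\xi_i-z_i)$. Then $|e_{i+1}|\le\theta|e_i|+2\sigma$.

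Otherwise put $z_{i+1}=0$, and call time $i+1$ a *reset*. Time $0$ also counts as a reset. At a reset the state has modulus at most $\theta(\alpha+\epsilon)$ if the preceding step used the $j$-shelf, and at most $\epsilon$ otherwise.

If $i_0\le i$ is the most recent reset, then $z_i\in\mathcal O(\Gamma_j,i-i_0)\subset\Lambda_j$ and
$$|e_i|\le\theta^{i-i_0}|X_{i_0}|+\frac{2\sigma}{1-\theta}\le\alpha .\tag{11}$$
It therefore remains only to show that no $j$-gate is used.

**Fine description.** By (11), the steps under consideration do not use the $(j+1)$-shelf, which is disjoint from $Z_{j+1}$. Apply (G1)–(G3) at stage $j+1$. For each such step, one of the following holds:

- $|X_{i+1}|\le\epsilon'$;
- $G_i$ is within $\epsilon'$ of $\Gamma_j'$;
- the step uses the $j$-shelf, and $G_i$ is within $2\sigma'$ of $\Gamma_j'$.

As above, we can write $X_i=z_i'+e_i'$ with $z_i'\in\Lambda_j'$ and $|e_0'|\le\epsilon'$, where
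$$|e'_{i+1}|\le\theta|e_i'|+\begin{cases}2\sigma'&\text{if step }i\text{ uses the }j\text{-shelf},\\ \epsilon'&\text{otherwise.}\end{cases}$$
In particular $|e_i'|\le2\sigma'/(1-\theta)\le s$.

We claim that
$$X_i\notin(u+\sigma'/2,\ u+2s].\tag{12}$$
Suppose otherwise. The point $u$ belongs to both $\Lambda_j$ and $\Lambda_j'$, so their separation properties force $z_i=z_i'=u$. By (6), the most recent reset was more than $N$ steps ago. So the last $N$ steps did not use the $j$-shelf, and
$$|X_i-u|=|e_i'|\le\frac{2\theta^N\sigma'+\epsilon'}{1-\theta}<\frac{\sigma'}2 .$$
This contradiction proves (12).

**No gate is used.** Suppose that step $i<t$ is the first to use a $j$-gate. Since $\alpha+\epsilon<\tau$, (11) and (G3) show that it is the long gate and that $z_i=v$. The long gate is also a $(j+1)$-block, so (G3) at stage $j+1$ gives
$$X_i\le v-\theta^{n+1}(\alpha-s)+\epsilon'.\tag{13}$$
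Let $i_0$ be the most recent reset. By (11), (13) and the definition of $a$,
$$\theta^{i-i_0}|X_{i_0}|\ge\theta^{n+1}\alpha\Big(1-\frac{1-\theta}{10}\Big)>\max\{\epsilon,\ \theta^{n+2}(\alpha+\epsilon)\}.$$
Hence $i_0\ge1$, step $i_0-1$ used the $j$-shelf, and $i-i_0\le n$.

For $i_0\le l<i$, if $z_l\le x_j$ then $X_l\le x_j+\alpha$, which is too far from the old flats for step $l$ to use one. That step therefore uses the half-line, and $\xi_l=\min\{G_l,x_j\}\in[0,x_j]$. By induction and (W), this holds for all such $l$. Since $z_i=v$, (W) now shows that $i-i_0=n$ and that the letters $\xi_l$ spell $W_j$.

Thus $G_l=0$ where $W_j$ has a zero, and $G_l\ge x_j$ at the other positions. The latter enter $X_i$ with positive coefficients, so
$$X_i\ge v-\theta^nX_{i_0}.$$
Comparing with (13) gives $X_{i_0}/\theta\ge\alpha-s-\theta^{-n-1}\epsilon'$.

The $j$-shelf is also a $(j+1)$-block. So (G3) at stage $j+1$ gives $G_{i_0-1}\le u+\alpha+\epsilon'$ and $X_{i_0-1}\ge u+\sigma'-\epsilon'$. Consequently
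$$u+\frac{\sigma'}2<X_{i_0-1}=G_{i_0-1}-\frac{X_{i_0}}\theta\le u+s+(1+\theta^{-n-1})\epsilon'\le u+2s .$$
This contradicts (12). □

## References

Armillotta, M., Luati, A., and Lupparelli, M. (2022), "Observation-driven models for discrete-valued time series," *Electronic Journal of Statistics*, 16, 1393–1433.

Benjamin, M. A., Rigby, R. A., and Stasinopoulos, D. M. (2003), "Generalized autoregressive moving average models," *Journal of the American Statistical Association*, 98, 214–223.

Bramson, M., and Kalikow, S. (1993), "Nonuniqueness in g-functions," *Israel Journal of Mathematics*, 84, 153–160.

Davis, R. A., and Liu, H. (2016), "Theory and inference for a class of nonlinear models with application to time series of counts," *Statistica Sinica*, 26, 1673–1707.

Douc, R., Doukhan, P., and Moulines, E. (2013), "Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator," *Stochastic Processes and their Applications*, 123, 2620–2647.

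Doukhan, P., and Neumann, M. H. (2019), "Absolute regularity of semi-contractive GARCH-type processes," *Journal of Applied Probability*, 56, 91–115.

Doukhan, P., Neumann, M. H., and Truquet, L. (2020), "Stationarity and ergodic properties for some observation-driven models in random environments," arXiv:2007.07623.

Meyn, S. P., and Tweedie, R. L. (1993), *Markov Chains and Stochastic Stability*, London: Springer-Verlag.

Neumann, M. H. (2011), "Absolute regularity and ergodicity of Poisson count processes," *Bernoulli*, 17, 1268–1284.

Stenflo, Ö. (2001), "A note on a theorem of Karlin," *Statistics & Probability Letters*, 54, 183–187.

Woodard, D. B., Matteson, D. S., and Henderson, S. G. (2011), "Stationarity of generalized autoregressive moving average models," *Electronic Journal of Statistics*, 5, 800–828. Result numbers refer to the version of March 30, 2011.
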